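\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Local Minima of Optimized Product Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimized Product Quantization (OPQ) learns its rotation by local descent.
For Gaussian data, Liberty, Padaki and Ingber showed that some global optimum is an SVD basis, and they chose the segments by bin packing.
We ask how much of this solution is forced by local optimality alone.
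Call a rotation \emph{stable} if its cost cannot be lowered without first being raised.
We prove that
(i) for exact $k$-means, every local minimum is an SVD basis, up to a cost-free rotation of the coordinates that are ignored or scalar quantized;
(ii) in the Extended Zador model, every stable rotation is within a factor $\cosh^2(\Gamma/2)$ of the best rotation, where $\Gamma$ sums the $m-1$ largest gaps of the log-spectrum and $m$ is the number of segments; and
(iii) over arbitrary spectra, the worst stable rotation for exact $k$-means with many segments of width $w$ loses a factor $\Theta_w(k^{2-2/(w-1)})$, and it loses nothing when $w=2$.
On evenly spread spectra the loss in (ii) is $O(1/w^2)$.
Near-optimality also holds for exact $k$-means in the high-rate limit, where the order $\Gamma^2$ is tight, and in the wide-segment limit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

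Product Quantization (PQ)~\citep{jegou} compresses a vector by cutting it into $m$ segments and replacing each segment by the nearest of $k$ centers.
Its accuracy depends heavily on the rotation applied beforehand.
Non-Parametric OPQ~\citep{ge} and Cartesian $k$-means~\citep{norouzi} learn this rotation by alternating minimization of a non-convex objective.
\citet{ge} note that the outcome depends on the initialization, and \citet{herman} reports that in practice it is close to the high-rate lower bound without reaching it.

For Gaussian data, the existing theory concerns the global optimum.
\citet{goyal} proved that the eigenbasis of the covariance (the SVD basis) is optimal for scalar quantizers.
\citet{ge} showed that a high-rate bound on the cost is smallest for independent segments with equal determinants.
\citet{lpi} proved that an SVD basis is optimal for exact $k$-means on segments of any widths.
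They then distributed the eigenvectors among the segments by bin packing, with a guarantee in their Extended Zador (EZ) cost model.

Their argument suggests that local descent should do badly.
The cost is concave in the variances of the segments, and every assignment of eigenvectors to segments is a vertex of the feasible polytope.
Any of these vertices might stop the descent, and nothing in OPQ resembles a bin packer.
So which rotations are locally optimal, and how well do they pack?
We know of no earlier answer to either question.

We first prove that local optimality already forces an SVD basis (Section~\ref{sec:svd}).
It also forces an order on this basis: across all segments, a larger eigenvalue has a relative error that is no larger (Section~\ref{sec:sorting}).
For segments of width two the order determines the optimum, for every $k$.
For wider segments it does most of the work of a packer (Section~\ref{sec:packing}).
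Each segment has a water level.
As we move up the spectrum, the order lets this level rise by at most one eigenvalue gap per step.
There are only $m$ levels, so only $m-1$ of the $d-1$ gaps can contribute to an imbalance.
Finally, we show that large gaps do create traps, and we determine how costly they can be (Section~\ref{sec:traps}).

\subsection{Problem Definition and Setup}
\label{sec:setup}

Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$.
Fix a partition of $[d]$ into segments $g_1,\dots,g_m$ and an unquantized set $g_0$.
Permutations are orthogonal, so this fixes only the widths.
By \emph{equal widths} we mean that $g_0=\emptyset$ and that every segment has width $w=d/m$.
For $R\in O(d)$ and codebooks $\cC_1,\dots,\cC_m$ of $k$ centers each, the OPQ objective is
\[
L(R,\cC)=\sum_{r=1}^m \E\min_{c\in\cC_r}\|(RX)_{g_r}-c\|^2+\E\|(RX)_{g_0}\|^2 .
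\]
Let $F(A)$ be the optimal $k$-means cost of $\mathcal N(0,A)$, and let $\M=\{R\Sigma R^\top:R\in O(d)\}$.
Minimizing $L$ over the codebooks leaves a function of the principal blocks $S_g$ of $S=R\Sigma R^\top$:
\[
\cost(S)=\sum_{r=1}^m F(S_{g_r})+\tr(S_{g_0}),\qquad \opt=\min_{S\in\M}\cost(S).
\]
Thus $\opt$ is the optimum for the given widths.

\paragraph{Error matrices.}
We use a matrix form of the representation behind Theorem~1 of \citet{lpi}.
Let $Z\sim\mathcal N(0,I_w)$, and let $\cE_w$ be the closure of the set of matrices $\E\,\mathrm{Cov}(Z\mid Q(Z))$, over maps $Q$ with at most $k$ values.
This set is compact and invariant under rotations, and its members satisfy $0\preceq E\preceq I$.
Quantizing $A^{1/2}Z$ through $Q$ costs $\tr(AE)$. Hence
\begin{equation}
\label{eq:linear}
F(A)=\min_{E\in\cE_w}\tr(AE),\qquad \cost(S)=\min_{E}\tr(ES),
\end{equation}
where the second minimum is over block-diagonal $E$ with blocks $E_{g_r}\in\cE_{|g_r|}$ and $E_{g_0}=I$.
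A minimizing $E$ is called \emph{optimal at $S$}.
We use two classical facts, the rate-distortion converse~\citep{cover} and Zador's theorem~\citep{zador,graf}:
\begin{equation}
\label{eq:classical}
\det E\ge k^{-2}\quad(E\in\cE_w),\qquad
\lim_{k\to\infty}k^{2/w}F(A)=z(w)\,w\,(\det A)^{1/w}\quad(A\succ0),
\end{equation}
where $0<z(w)<\infty$ depends only on $w$.

\paragraph{The EZ model.}
In the model of \citet{lpi}, a coordinate with $b$ bits has relative error $\eps(b)=2^{-2\varphi(b)}$, and a segment has $C=\log_2k$ bits.
The EZ cost is~\eqref{eq:linear} with $\cE_w$ replaced by the symmetric matrices whose eigenvalues are $\eps(b_1),\dots,\eps(b_w)$, where $b_j\ge0$ and $\sum_j b_j=C$.
We assume that $\varphi$ is continuously differentiable, $\varphi(0)=0$, $0<\varphi'\le1$, and $2^{-\varphi}$ is convex.
Reverse water-filling, $\varphi(b)=b$, satisfies these conditions.
So does the spline of \citet[Appendix~A]{lpi}, for which $\varphi''\le0.84(\ln2)\varphi'^2$.
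All statements refer to exact $k$-means unless EZ is named.

\paragraph{Stable points.}
The cost has plateaus. For instance, ignored coordinates can be rotated among themselves for free.
We therefore call $S\in\M$ \emph{stable} if no continuous path from $S$ within $\{\cost\le\cost(S)\}$ reaches a smaller cost.
Global minima are stable.
A stable point that is not globally optimal is the bottom of a spurious valley, in the terminology of \citet{venturi}.

\section{Every Local Minimum is an SVD Basis}
\label{sec:svd}

Freezing the error matrix in~\eqref{eq:linear} gives a linear upper bound on the cost.
The behavior of a linear function on $\M$ is classical~\citep{brockett}. We include the short proof.

\begin{lemma}[Linear Functions on $\M$]
\label{lem:brockett}
Let $E$ be symmetric with eigenvalues $\eps_1\le\dots\le\eps_d$.
Then $S\in\M$ minimizes $\tr(ES)$ if and only if some orthonormal basis satisfies $Ev_j=\eps_jv_j$ and $Sv_j=\sigma_j^2v_j$ for all $j$.
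The minimizers form a path-connected set.
At any other $S$, some one-parameter group of rotations strictly decreases $\tr(ES)$ for small positive times.
\end{lemma}

\begin{proof}
If $\Omega=SE-ES\ne0$, the derivative of $\tr(Ee^{t\Omega}Se^{-t\Omega})$ at $0$ is $-\|\Omega\|_F^2$.
Otherwise take a common eigenbasis.
Suppose that two of its vectors have eigenvalues $\eps<\eps'$ for $E$ and $s<s'$ for $S$.
Rotating their plane by $t$ lowers the trace by $(\eps'-\eps)(s'-s)\sin^2t$.
If there is no such pair, the basis can be ordered as stated.
All such $S$ have the same value $\sum_j\eps_j\sigma_j^2$, which is therefore the minimum.
Two bases of this kind differ by an orthogonal map that preserves each eigenspace of $E$.
After sign changes it has determinant one on each eigenspace, so it can be joined to the identity through such maps.
\end{proof}

A local minimum need not literally diagonalize $\Sigma$: when all segments have width one and $g_0=\emptyset$, every rotation has the same cost.
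The next theorem shows that scalar quantizers are the only source of exceptions.
Call a coordinate $i\in g_r$ \emph{scalar} if $\cC_r$ is the Cartesian product of a codebook for coordinate $i$ and a codebook for $g_r\setminus\{i\}$.
The first factor may be a single point, in which case $i$ is ignored.
The coordinates of $g_0$ also count as scalar.

\begin{theorem}[Rigidity of Local Minima]
\label{thm:svd}
Let $(R,\cC)$ be a local minimum of $L$, for any $k$ and any widths.
After an orthogonal change of coordinates inside each of $g_0,\dots,g_m$, row $i$ of $R$ is an eigenvector of $\Sigma$ for every coordinate $i$ that is not scalar.
A further rotation among the scalar coordinates, with their codebooks rescaled, makes $R\Sigma R^\top$ diagonal and leaves $L$ unchanged.
\end{theorem}

\begin{proof}
Let $S=R\Sigma R^\top$.
For a segment $g$, let $q_g$ be the nearest-center map and let $K_g$ be the second-moment matrix of the error $(RX)_g-q_g((RX)_g)$.
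Let $E$ be block diagonal with $E_g=S_g^{-1/2}K_gS_g^{-1/2}$ and $E_{g_0}=I$.
Given $R'$ near $R$, put $S'=R'\Sigma R'^\top$ and $T_g=(S'_g)^{1/2}S_g^{-1/2}$.
Then $T_g(RX)_g$ has the law of $(R'X)_g$.
Moving both the centers and the cells by $T_g$ shows that
\begin{equation}
\label{eq:transport}
\tr(ES)=L(R,\cC)\le L(R',T\cC)\le\tr(ES').
\end{equation}
By Lemma~\ref{lem:brockett}, $E$ commutes with $S$.
In particular $E_g$ commutes with $S_g$, and we choose coordinates in each block that make both diagonal.
Then $S_{ij}\ne0$ implies $E_{ii}=E_{jj}$.

Suppose that $i$ lies in a quantized segment $g$ and that $S_{ij}\ne0$ for some $j\ne i$. Necessarily $j\notin g$.
We show that $i$ is scalar.
Obtain $R'$ by rotating the $(i,j)$ plane by a small angle $t$.
This rotation commutes with $E$, so~\eqref{eq:transport} holds with equality.
The moved cells are therefore the Voronoi cells of the moved centers.
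Equivalently, the codebook of $g$ has the same Voronoi cells for the Euclidean metric and for the metric
\[
M_t=T_g^\top T_g=S_g^{-1/2}S'_gS_g^{-1/2}
=I+\frac{S_{ij}\sin2t+(S_{jj}-S_{ii})\sin^2t}{S_{ii}}\,e_ie_i^\top+(\sin t)\,N,
\]
where $N$ does not depend on $t$.
If the cells of $c$ and $c'$ share a facet, then both $c-c'$ and $M_t(c-c')$ are normal to it.
So $c-c'$ is an eigenvector of $M_t$ for all small $t$.
The matrices with a given eigenvector form a linear space, and the functions $\sin2t$, $\sin^2t$, $\sin t$ are linearly independent.
Since $S_{ij}\ne0$, the vector $c-c'$ is an eigenvector of $e_ie_i^\top$.
Thus it is parallel or orthogonal to $e_i$.

A generic line parallel to $e_i$ crosses only facets of the first kind, and a generic line orthogonal to $e_i$ crosses only facets of the second kind.
Hence, almost everywhere, coordinate $i$ of $q_g(y)$ depends only on $y_i$, and its other coordinates do not depend on $y_i$.
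The codebook is a product, and $i$ is scalar.

This proves the first claim.
For each $\eps$, the scalar coordinates with $E_{ii}=\eps$ now span an invariant subspace of $S$.
The error of a product codebook is the sum of the errors of its factors, whatever their correlation.
After any rotation of this subspace and the matching rescaling, these coordinates therefore contribute $\eps$ times the trace of $S$ on the subspace.
Choose the rotation that diagonalizes $S$ there.
\end{proof}

Applied to a global minimum, Theorem~\ref{thm:svd} recovers the optimality of the SVD basis due to \citet{lpi}, and it shows that essentially no other basis is optimal.
It does not require globally optimal codebooks, which Lloyd's algorithm does not provide.
For a single codebook, the closest earlier result is that self-consistent centers of a Gaussian span a sum of eigendirections~\citep{tarpey}.

\section{Stable Points: Rotation reduced to Sorting}
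\label{sec:sorting}

We now ask which SVD bases can occur.
Given a block-diagonal $E$, choose an eigenbasis of each block and call its vectors \emph{slots}.
The \emph{error} of a slot is its eigenvalue.

\begin{lemma}[Sorting]
\label{lem:sorting}
For exact $k$-means or for EZ, let $S$ be stable and let $E$ be optimal at $S$.
Order the slots by non-decreasing error, breaking ties in any way, and let $S'$ have eigenvalue $\sigma_j^2$ on slot $j$.
Then $\cost(S')=\cost(S)$, and $E$ is optimal at $S'$.
\end{lemma}

\begin{proof}
We have $\cost(\cdot)\le\tr(E\,\cdot)$ with equality at $S$.
By stability and Lemma~\ref{lem:brockett}, $S$ minimizes $\tr(E\,\cdot)$, and a path of minimizers joins it to $S'$.
The cost on this path is at most $\cost(S)$.
Stability gives $\cost(S')\ge\cost(S)=\tr(ES')\ge\cost(S')$.
\end{proof}

We call $S'$ a \emph{sorted form} of $S$. We write $\eps_j$ for the error of slot $j$ and $g(j)$ for its segment.
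Segments of the same width also constrain one another.
List the errors of each in non-decreasing order.
Then \emph{no list dominates another}, where dominating means being no larger in every position and smaller in one.
Indeed, the dominated segment could adopt a rotated copy of the other's error matrix and lower its cost.
For width two this settles the problem.

\begin{theorem}[Width Two Has No Traps]
\label{thm:two}
Suppose that all segments have width two. For every $k$ and $\Sigma$, every stable point is a global minimum, and
\[
\opt=\sum_{r=1}^mF\big(\diag(\sigma_r^2,\sigma_{2m+1-r}^2)\big)+\sum_{j>2m}\sigma_j^2 .
\]
\end{theorem}

\begin{proof}
At a stable point let segment $r$ have errors $\alpha_r\le\beta_r$, with $\alpha_1\le\dots\le\alpha_m$.
Since no pair dominates another, $\alpha_1\le\dots\le\alpha_m\le\beta_m\le\dots\le\beta_1\le1$.
Apply Lemma~\ref{lem:sorting} to this order, with $g_0$ last.
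Every stable point has the displayed cost, and the global minimum is one of them.
\end{proof}

For $k=256$, this solves equal-width Gaussian OPQ at $4$ bits per coordinate with no cost model: pair the largest eigenvalue with the smallest and continue inward.

\section{Sorting Packs the Bits}
\label{sec:packing}

Let $\gamma_j=\ln(\sigma_j^2/\sigma_{j+1}^2)$ be the gaps of the log-spectrum.
For an integer $0\le h\le d/2$, define
\[
\Gamma_h=\text{the sum of the $m-1$ largest gaps $\gamma_j$ with $h<j<d-h$},\qquad \Gamma=\Gamma_0 .
\]
If there are fewer gaps, we sum all of them.
The parameter $h$ lets us disregard the two ends of the spectrum.
We first show that the water levels of a stable point are within $\Gamma_h$ of being monotone along the spectrum (Section~\ref{sec:levels}).
We then show that adjusting a level has only a second-order effect (Section~\ref{sec:single}), and that monotone levels certify optimality (Section~\ref{sec:sum}).
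These steps use EZ. Section~\ref{sec:exact} treats exact $k$-means.

\subsection{Facts about Water Levels}
\label{sec:levels}

Under EZ, $\eps$ is strictly convex, so $\psi=-\eps'$ is positive and strictly decreasing.
Bits $(b_j)_{j\in g}$ summing to $C$ are optimal for a segment $g$ exactly when there is a \emph{level} $\lambda_g>0$ such that each $b_j$ attains
\[
\Psi(\sigma_j^2,\lambda_g),\qquad\text{where}\qquad\Psi(s,\lambda)=\min_{0\le b\le C}\big(s\,\eps(b)+\lambda b\big).
\]
Explicitly, $\sigma_j^2\psi(b_j)$ equals $\lambda_g$ if $0<b_j<C$, is at most $\lambda_g$ if $b_j=0$, and is at least $\lambda_g$ if $b_j=C$.
We give $g_0$ zero bits and level $\infty$, and set $\Psi(s,\infty)=s$.

\begin{lemma}[Levels Rise Slowly]
\label{lem:slow}
Under EZ, every stable point has a sorted form and levels such that $\ell_g=\ln\lambda_g$ satisfies
\begin{equation}
\label{eq:slow}
\ell_{g(j)}\le\ell_{g(j+1)}+\gamma_j\qquad(1\le j<d).
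\end{equation}
\end{lemma}

\begin{proof}
Fix a sorted form. Its bits are non-increasing in $j$.
Let slots $1,\dots,p$ have $C$ bits, and let the slots after $n$ be those with no bits.
If a segment has a slot with $0<b_j<C$, put $\lambda_g=\sigma_j^2\psi(b_j)$.
Every other quantized segment has one slot with $C$ bits, and we put $\lambda_g=\sigma_p^2\psi(C)$.

Suppose that a quantized segment $g$ has a slot with no bits.
By breaking ties differently, we can give this slot $\sigma_{n+1}^2$ and give the $C$-bit slot of $g$, if there is one, $\sigma_p^2$.
The bits remain optimal by Lemma~\ref{lem:sorting}, so $\sigma_{n+1}^2\psi(0)\le\lambda_g$.
The levels are therefore valid for every order of the zero-bit slots.
Order these slots by non-decreasing level, which gives~\eqref{eq:slow} for $j>n$.

The ratio $\sigma_j^2/\lambda_{g(j)}$ is non-increasing and at least $1/\psi(C)$ for $j\le p$.
It equals $1/\psi(b_j)$ for $p<j\le n$, and it is at most $1/\psi(0)$ for $j>n$.
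Hence it does not increase from $j$ to $j+1$ when $j\le n$, which is~\eqref{eq:slow}.
\end{proof}

Summing~\eqref{eq:slow} over $j$ would allow the levels to spread over the whole log-spectrum.
The next lemma gives a much smaller bound, because a segment carries the same level to all of its slots.
Call $j$ a \emph{rise} if $\ell_{g(j)}>\ell_{g(j+1)}$.

\begin{lemma}[Few Rises Suffice]
\label{lem:rises}
Assume~\eqref{eq:slow}. Let $U_h$ be the union of the intervals $[\ell_{g(j+1)},\ell_{g(j)}]$ over the rises with $h<j<d-h$.
Then $U_h$ has total length at most $\Gamma_h$.
\end{lemma}

\begin{proof}
There are at most $m-1$ intervals between consecutive finite levels, and $U_h$ is a union of some of them.
For each of these choose one rise that covers it.
Then at most $m-1$ distinct rises cover $U_h$, and rise $j$ has length at most $\gamma_j$.
\end{proof}

\subsection{Adjusting the Level of a Single Segment}
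\label{sec:single}

For every $\mu>0$, the quantity $\sum_{j\in g}\Psi(\sigma_j^2,\mu)-\mu C$ is a lower bound on the EZ cost of $g$.
It is exact at $\mu=\lambda_g$, and it deteriorates only quadratically.

\begin{lemma}[Segment Bound]
\label{lem:segment}
Let $(b_j)_{j\in g}$ be optimal with level $\lambda$. For every $\tau>0$,
\[
\sum_{j\in g}\Psi(\sigma_j^2,\tau\lambda)-\tau\lambda C\;\ge\;\big(1-(\tau-1)^2\big)\sum_{j\in g}\sigma_j^2\eps(b_j).
\]
\end{lemma}

\begin{proof}
Fix $j$ and $b\in[0,C]$. Put $D=\sigma_j^2\eps(b_j)$ and $v=(b-b_j)\psi(b_j)/\eps(b_j)$.
Optimality of $b_j$ gives $\lambda(b-b_j)\ge Dv$.
Convexity of $\sqrt\eps=2^{-\varphi}$ gives $\sigma_j^2\eps(b)\ge D(1-v/2)_+^2$.
Since $y_+^2\ge2\tau y-\tau^2$ for all real $y$,
\[
\sigma_j^2\eps(b)+\tau\lambda(b-b_j)\ge D\big((1-v/2)_+^2+\tau v\big)\ge D(2\tau-\tau^2).
\]
Minimize over $b$ and sum over $j$.
\end{proof}

\subsection{Summing over Segments}
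\label{sec:sum}

\begin{theorem}[Stable Points are Near-Optimal]
\label{thm:ez}
Under EZ, for any widths and any $0\le h\le d/2$, every stable point $S$ satisfies
\[
\cost(S)\;\le\;\cosh^2(\Gamma_h/2)\,\Big(\opt+\sum_{j\le2h}\sigma_j^2\Big).
\]
In particular, $\cost(S)\le\cosh^2(\Gamma/2)\,\opt$.
\end{theorem}

\begin{proof}
Take the sorted form and levels of Lemma~\ref{lem:slow}.
If $\ell_g$ lies in a connected component $[u,u']$ of $U_h$, let $\mu_g$ be the harmonic mean of $e^u$ and $e^{u'}$.
Otherwise let $\mu_g=\lambda_g$.
By Lemma~\ref{lem:rises}, $|\mu_g/\lambda_g-1|\le\tanh(\Gamma_h/2)$ for every quantized segment.
With $B=C\sum_{r=1}^m\mu_{g_r}$, Lemma~\ref{lem:segment} gives
\begin{equation}
\label{eq:upper}
\frac{\cost(S)}{\cosh^2(\Gamma_h/2)}\le\sum_{j=1}^d\Psi(\sigma_j^2,\mu_{g(j)})-B .
\end{equation}
The adjustment is monotone in the level and removes every rise that defines $U_h$.
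Hence $\mu_{g(j)}$ is non-decreasing for $h<j\le d-h$.

Let $\nu_1\le\dots\le\nu_d$ be the numbers $\mu_{g(j)}$ in sorted order.
By Lemma~\ref{lem:sorting}, $\opt$ is attained by some assignment $g^*$ of eigenvalues to segments.
The numbers $\mu_{g^*(j)}$ are again a permutation of the $\nu_j$, because the widths are fixed.
The derivative $\partial_s\Psi(s,\lambda)$ is the value of $\eps$ at the minimizing $b$, so it lies in $[0,1]$ and is non-decreasing in $\lambda$.
Exchanging two levels so that the larger variance has the smaller level therefore never increases a sum of $\Psi$ values. Thus
\begin{equation}
\label{eq:lower}
\opt\ge\sum_{j=1}^d\Psi(\sigma_j^2,\mu_{g^*(j)})-B\ge\sum_{j=1}^d\Psi(\sigma_j^2,\nu_j)-B .
\end{equation}

It remains to compare the two sums.
For $h<j\le d-h$, the adjusted levels in positions $j,\dots,d-h$ are all at least $\mu_{g(j)}$.
So $\mu_{g(j)}\le\nu_{j+h}$, and
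\[
\Psi(\sigma_j^2,\mu_{g(j)})\le\Psi(\sigma_{j+h}^2,\nu_{j+h})+\sigma_j^2-\sigma_{j+h}^2 .
\]
For the other $2h$ indices use $0\le\Psi(s,\cdot)\le s$.
Adding up, the sum in~\eqref{eq:upper} exceeds the last sum in~\eqref{eq:lower} by at most $\sum_{j\le2h}\sigma_j^2$.
\end{proof}

The second-order packing bound of \citet{lpi} depends on the discrepancies that their packer leaves.
Theorem~\ref{thm:ez} has the same quadratic character, but no packer is involved and the bound depends only on the spectrum.
Two examples with equal widths show its size.

\paragraph{Evenly spread spectra.}
If all gaps are at most $K/d$, then $\Gamma\le K/w$.
The ratio is at most $\cosh^2(K/2w)\approx1+K^2/(4w^2)$, for any number of segments.
For a geometric spectrum with condition number $100$ and $w=8$, every stable point is within $8.6\%$ of $\opt$.

\paragraph{Power laws.}
Let $\sigma_j^2=j^{-\alpha}$ with $0<\alpha<1$, fix the rate $\bar b=C/w$, and let $w\ge16$.
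Taking $h=\lceil d/\sqrt w\rceil$ gives $\Gamma_h\le\alpha/\sqrt w$ and $\sum_{j\le2h}\sigma_j^2\le(2h)^{1-\alpha}/(1-\alpha)$.
By $\varphi(b)\le b$ and AM-GM, $\opt\ge d^{1-\alpha}4^{-\bar b}$.
The ratio is therefore $1+O_{\alpha,\bar b}(w^{-(1-\alpha)/2})$, again uniformly in $m$.

\subsection{Exact $k$-means}
\label{sec:exact}

EZ interpolates between the limits of Zador and Shannon.
In both limits, near-optimality holds for exact $k$-means.

\begin{theorem}[The Two Limits]
\label{thm:exact}
Consider exact $k$-means with equal widths, and any sequence of stable points $S$.
\begin{enumerate}[label=(\roman*)]
\item If $\Sigma$, $m$ and $w$ are fixed and $k\to\infty$, then $\limsup\cost(S)/\opt\le e^{\Gamma^2/8}$.
\item Let $m$ be fixed, $w\to\infty$ and $k=\lceil2^{\bar bw}\rceil$.
Suppose that the eigenvalues lie in a fixed interval $[1,\kappa]$ with $\kappa<4^{\bar b}$, and that their empirical distribution converges to a law with connected support.
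Then $\cost(S)/\opt\to1$, and both are asymptotic to the Shannon bound $d\,(\det\Sigma)^{1/d}\,4^{-\bar b}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Pass to sorted forms, and now put $\ell_g=\frac1w\sum_{j\in g}\ln\sigma_j^2$.

(i) If $E$ is optimal for a fixed $A\succ0$, then $t\,\tr(HE)\ge F(A+tH)-F(A)$ for symmetric $H$ and small $t$ of either sign.
Letting $k\to\infty$ in~\eqref{eq:classical} and then $t\to0$ gives
\begin{equation}
\label{eq:gradient}
k^{2/w}E\;\longrightarrow\;z(w)\,(\det A)^{1/w}A^{-1}.
\end{equation}
There are finitely many assignments $g(\cdot)$, so we may assume that the assignment is constant along the sequence.
Then $k^{2/w}\eps_j\to z(w)e^{\ell_{g(j)}}/\sigma_j^2$, and $\eps_j\le\eps_{j+1}$ yields~\eqref{eq:slow}.

Let $u$ lie between the smallest and the largest level without being a level.
If $u\notin U_0$, the sequence $\ell_{g(j)}$ stays above $u$ once it is above $u$.
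Every eigenvalue in a segment with $\ell_g>u$ is then at most every eigenvalue in a segment with $\ell_g<u$.
This contradicts the definition of $\ell_g$.
So by Lemma~\ref{lem:rises} the levels lie in an interval of length $\Gamma$.
Their mean $\bar\ell=\frac1d\ln\det\Sigma$ is the same for every assignment.
By~\eqref{eq:classical} and AM-GM, the limiting ratio is at most $\frac1m\sum_ge^{\ell_g-\bar\ell}$.
Hoeffding's lemma bounds this by $e^{\Gamma^2/8}$.

(ii) Put $\theta_g=e^{\ell_g}k^{-2/w}$.
Since $\theta_g\le\kappa4^{-\bar b}<1$, reverse water-filling keeps every coordinate active.
The Gaussian source coding theorem~\citep{cover} shows that segment $g$ costs at most $(1+o(1))w\theta_g$.
This is uniform over spectra in $[1,\kappa]$, as one sees by rounding the eigenvalues up to a fine finite grid and coding each group separately.

Let $u_j=\ln(\sigma_j^2\eps_j/\theta_{g(j)})$.
Then $\sum_{j\in g}e^{u_j}\le(1+o(1))w$, while~\eqref{eq:classical} gives $\sum_{j\in g}u_j\ge0$.
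Hence $\sum_j(e^{u_j}-1-u_j)=o(d)$.
For some $\eta\to0$, all but $o(d)$ indices therefore have $|u_j|\le\eta$ and have $\sigma_j^2$ within $\eta$ of the limiting support. Call them good.
The support is an interval, and each of its open subintervals has positive mass.
So successive good indices $j<j'$ satisfy $\sigma_j^2/\sigma_{j'}^2=1+o(1)$, uniformly.
From $\eps_j\le\eps_{j'}$ we get $\ell_{g(j)}\le\ell_{g(j')}+o(1)$.

Suppose that, along a subsequence, two consecutive levels differ by at least a fixed $s>0$.
As in (i), every good eigenvalue of the higher segment is then at most every good eigenvalue of the lower one.
Each segment has only $o(w)$ other eigenvalues, and these are bounded. So the two levels differ by $o(1)$, a contradiction.
As $m$ is fixed, all levels are $\bar\ell+o(1)$, and $\cost(S)\le(1+o(1))\,d\,e^{\bar\ell}k^{-2/w}$.
Conversely, every $S'\in\M$ and every admissible $E$ satisfy $\tr(ES')\ge d(\det E\det\Sigma)^{1/d}\ge d\,e^{\bar\ell}k^{-2/w}$.
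\end{proof}

For the geometric spectrum above, part (i) bounds the high-rate loss by $4.3\%$.

\section{Spectral Gaps Create Traps}
\label{sec:traps}

To construct stable points we need a converse of Lemma~\ref{lem:sorting}.
Call a diagonal $S\in\M$ \emph{strictly sorted} if the following holds for every $E$ that is optimal at $S$.
The ordered errors satisfy $\eps_j<\eps_{j+1}$ whenever $\sigma_j^2>\sigma_{j+1}^2$, and giving $\sigma_j^2$ to slot $j$ gives each segment the spectrum it has in $S$.

\begin{lemma}[Strict Sorting Implies Stability]
\label{lem:strict}
For exact $k$-means or for EZ, a strictly sorted point is a local minimum of the cost and is stable.
\end{lemma}

\begin{proof}
Let $S'$ be close to $S$ and let $E'$ be optimal at $S'$.
By compactness, $E'$ is close to a matrix that is optimal at $S$.
It inherits the strict inequalities and the assignment of spectra.
By Lemma~\ref{lem:brockett}, $\tr(E'\,\cdot)$ then has a unique minimizer $S''$, which is a function of $E'$.
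So $S''$ is block diagonal, and it lies in the orbit $\mathcal O$ of $S$ under rotations within blocks. Therefore
\[
\cost(S')=\tr(E'S')\ge\tr(E'S'')\ge\cost(S'')=\cost(S),
\]
with equality only if $S'\in\mathcal O$.
By symmetry the same holds near every point of the compact set $\mathcal O$.
A path from $S$ cannot leave $\mathcal O$ without raising the cost.
\end{proof}

We first show that the quadratic dependence on $\Gamma$ is correct.

\begin{theorem}[Tightness]
\label{thm:tight}
Let the widths be equal, with $w\ge4$ even, and let $\sigma_j^2=e^{-j\delta}$ with $\delta>0$.
There is a point $S$ that is stable for all large $k$ and satisfies
\[
\lim_{k\to\infty}\frac{\cost(S)}{\opt}\;\ge\;1+\Big(1-\frac2w\Big)^2\,\frac{\Gamma^2}{24}.
\]
\end{theorem}

\begin{proof}
Deal the eigenvalues, largest first, in $w$ rounds.
Use the order $1,\dots,m$ in the first $w-1$ rounds and the order $m,\dots,1$ in the last.
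The levels $\ell_g=\frac1w\sum_{j\in g}\ln\sigma_j^2$ form an arithmetic progression with step $\delta'=(1-2/w)\delta$, and every rise has length $\delta'<\delta$.
So~\eqref{eq:slow} is strict, and by~\eqref{eq:gradient} the point is strictly sorted for large $k$.
Building each segment from pairs $\{j,d+1-j\}$ would instead make all levels equal.
The limiting ratio is thus $\frac1m\sum_g\cosh(\ell_g-\bar\ell)\ge1+(m^2-1)\delta'^2/24$.
Finally, $\Gamma=(m-1)\delta$.
\end{proof}

When the spectrum has a large gap, the loss can be polynomial in $k$.

\begin{theorem}[The Price of Stability]
\label{thm:price}
For exact $k$-means with equal widths $w\ge3$ and $m\ge w-1$,
\[
\sup_{\Sigma\succ0}\ \sup_{S\ \mathrm{stable}}\ \frac{\cost(S)}{\opt}\;=\;\Theta\big(k^{\,2-2/(w-1)}\big),
\]
where the constants depend only on $w$.
\end{theorem}

\begin{proof}
All implied constants depend only on $w$.
If $A$ has eigenvalues $a_1\ge\dots\ge a_w$, then
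\begin{equation}
\label{eq:order}
F(A)\asymp\theta:=\max_{1\le t\le w}\big(a_1\cdots a_t/k^2\big)^{1/t}.
\end{equation}
For the lower bound, take $A$ diagonal and use AM-GM with $E_{11}\cdots E_{tt}\ge\det E\ge k^{-2}$.
For the upper bound, give coordinate $j$ a scalar quantizer with $\max(1,\lfloor\sqrt{a_j/\theta}\rfloor)$ centers.
The product has at most $k$ centers, and each coordinate has error $O(\theta)$ by~\eqref{eq:classical} in dimension one.

\emph{Lower bound.}
We may assume that $k$ is large. Let $\delta=1/(dk^2)$.
Let $S$ be diagonal, with first block $\diag(1,\dots,1,\delta/2)$ and all other blocks $\delta I_w$, and let $E$ be optimal at $S$.
By~\eqref{eq:order}, the first segment costs $\Theta(k^{-2/(w-1)})$.
By Cauchy interlacing, its $w-1$ smallest errors are $O(k^{-2/(w-1)})$.
The product of its errors is at least $k^{-2}$, so its largest error is $\Omega(1)$.
In every other segment the errors have sum $O(k^{-2/w})$ and product at least $k^{-2}$, so each is $\Theta(k^{-2/w})$.
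The three groups of errors are strictly separated, in the order opposite to that of the eigenvalues $1$, $\delta$, $\delta/2$.
Hence $S$ is stable by Lemma~\ref{lem:strict}.
Placing the $w-1$ unit eigenvalues in different segments, and quantizing only them, shows that $\opt=O(k^{-2})$.

\emph{Upper bound.}
Apply~\eqref{eq:order} with $t=1$ and $t=2$ to an optimal assignment of eigenvalues.
A segment costs $\Omega(a_1/k^2+a_2/k)$, and the largest eigenvalues of the $m$ segments sum to at most $\sum_{j\le m}\sigma_j^2$. Therefore
\begin{equation}
\label{eq:optlower}
\opt\gtrsim k^{-2}\,\tr(\Sigma)+k^{-1}\sum_{j>m}\sigma_j^2 .
\end{equation}
Now take a stable point.
In each segment mark a slot of smallest error as first and a different slot of largest error as last.
No segment dominates another, so the error of every first slot is at most that of every last slot.
Choose a sorted form in which all first slots precede all last slots.
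The variances $y_g$ of the last slots then satisfy $\sum_gy_g\le\sum_{j>m}\sigma_j^2$.

Let $a_g$ be the largest variance in $g$.
The terms $t<w$ of~\eqref{eq:order} are at most $k^{2-2/(w-1)}\,(a_g/k^2)$. The term $t=w$ is at most
\[
\Big(\frac{a_g^{w-1}y_g}{k^2}\Big)^{1/w}
=k^{2-3/w}\Big(\frac{a_g}{k^2}\Big)^{1-1/w}\Big(\frac{y_g}{k}\Big)^{1/w}
\le k^{2-3/w}\Big(\frac{a_g}{k^2}+\frac{y_g}{k}\Big).
\]
For $w\ge3$ we have $2-3/w\le2-2/(w-1)$. Sum over $g$ and use~\eqref{eq:optlower}.
\end{proof}

By~\eqref{eq:order}, no rotation whatsoever loses more than $O(k^{2-2/w})$.
So for wide segments and gapped spectra, a stable point can be almost as bad as the worst rotation.
Under EZ, the same example with $\delta\to0$ is strictly sorted at every budget, because $\eps(C/(w-1))<\eps(C/w)<1$.
Its limiting ratio is at least $\eps(C/(w-1))/\eps(C)$.
For $C=w=8$ and the spline of \citet{lpi}, this exceeds $6000$.

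\section{Summary and Conclusion}

For Gaussian data, local optimality forces much of the known global solution of OPQ.
It forces the SVD basis, up to scalar coordinates, at every rate (Theorem~\ref{thm:svd}).
At a stable point it forces the optimal segments when they have width two (Theorem~\ref{thm:two}).
For wider segments it forces a packing whose loss is quadratic in the sum of the $m-1$ largest gaps of the log-spectrum (Theorems~\ref{thm:ez}, \ref{thm:exact} and~\ref{thm:tight}).
An explicit packer is most valuable on spectra with large gaps, where a stable point can lose a power of $k$ (Theorem~\ref{thm:price}).

These results describe the population objective. They do not bound the time that alternating minimization needs to leave a saddle or cross a plateau.
At a fixed $k$ and a fixed width $w\ge3$, our near-optimality bound is proved in the EZ model only.
Whether exact $k$-means satisfies a comparable bound there, uniformly in $m$, remains open.

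\end{document}
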